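\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{restateone}{Theorem 1 (Restated)}
\newtheorem*{restatetwo}{Theorem 2 (Restated)}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof that the Shapley Value\\ Can Select the Worst Data Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to select $k$ out of $n$ training points is to keep those with the largest Shapley values. Wang, Zeng, Jin and Jia (2021) proved that for all $n\ge4$ and all $k$, this rule can return the unique worst subset of size $k$, even when the utility is submodular. Their proof specifies three utility functions by tables and sums their Shapley values one subset size at a time. We give a simpler proof from a single formula with one parameter. The formula defines a \emph{coverage function}, so submodularity is immediate and the Shapley values take one line to compute. The argument also covers $n=3$, uses the same instance for all $k\ge2$, and carries over to the Banzhaf and Beta Shapley values.
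\end{abstract}

\section{Introduction}

The performance of a learned model depends on which data it is trained on. \emph{Data valuation} offers a convenient way to choose: give each point a score, and keep the highest-scoring points. The Shapley value \cite{shapley} is a standard score for this purpose \cite{ghorbani,jia}.

Wang, Zeng, Jin and Jia \cite{source} showed that this rule can fail completely. Their main theoretical result \cite[Theorem 3]{source} says that for every $n\ge4$ and every budget $1\le k\le n$, there is a submodular utility under which the $k$ points of largest Shapley value are worse than any other $k$ points. Its proof uses separate constructions for $k\ge3$, $k=2$ and $k=1$. Each is a table of utilities that calls for two Shapley computations and its own check of submodularity.

We look for a proof that is (1) \emph{unified}, with one formula for all $n$ and $k$; (2) \emph{elementary}, with no sums over subset sizes; and (3) \emph{self-contained}, with submodularity verified along the way.

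The idea is to let data points cover weighted items. For each point $j$ we create one item covered by \emph{only} $j$, and one item covered by \emph{everyone except} $j$. Any two points cover all items of the second kind. Those items therefore have no effect on comparisons between subsets of size $k\ge2$, yet they dictate the Shapley ranking once they are heavy enough. Making them lighter settles $k=1$. The complete proof is Appendix~\ref{app:main}.

\section{Related Work}

Table~\ref{tab:related} lists the closest negative results. We know of no earlier proof of the full theorem other than that of \cite{source}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Work} & \textbf{Utilities} & \textbf{Conclusion for the Shapley value}\\
\midrule
Wang, Zeng et al.\ \cite{source} & submodular & unique worst subset, $n\ge4$, all $k$\\
Wang, Yang et al.\ \cite{rethinking} & unrestricted & compares subsets no better than guessing\\
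Patel et al.\ \cite{patel} & monotone submodular & no constant-factor approximation\\
Brajovic et al.\ \cite{brajovic} & disjoint clusters & bias against large clusters\\
Bai and Zhi \cite{bai} & equal disjoint clusters & ties with random selection\\
\textbf{This paper} & coverage & unique worst subset, $n\ge3$, all $k$\\
\bottomrule
\end{tabular}
\caption{Worst-case results on Shapley-based data selection.}
\label{tab:related}
\end{table}

\textbf{Limits of Shapley-Based Selection.}
Domination analysis originates with Glover and Punnen \cite{glover} and was brought to data selection in \cite{source}. We keep the underlying idea of \cite{source}, which is to make singletons and larger subsets disagree about which points are good. Our contribution is a simpler way to realize that disagreement. Later, \cite{rethinking} obtained an impossibility result for unrestricted utilities from the null space of the Shapley map. For submodular utilities, \cite{chi,patel} studied the approximation ratio of the selected set and gave guarantees under bounded curvature.

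\textbf{Coverage Utilities.}
It is classical that the Shapley value divides the weight of an item equally among the players who cover it. This rule underlies the airport game of Littlechild and Owen \cite{littlechild}, and the standard first-arrival proof that we repeat appears, for instance, in \cite{brajovic,bai}. Those two works apply it to disjoint clusters of data. As we explain in Section~\ref{sec:eval}, disjoint clusters cannot give the theorem for every budget.

\section{Formalism}

Let $\D=\{1,\dots,n\}$ be a dataset and $U:2^{\D}\to\mathbb R$ a \emph{utility function}. Data selection with budget $k$ asks for a set of size $k$ with the largest utility. The \emph{marginal contribution} of $i\notin S$ to $S$ is $U(S\cup\{i\})-U(S)$. The function $U$ is \emph{monotone} if marginal contributions are nonnegative, and \emph{submodular} if they never increase as $S$ grows.

\textbf{Shapley Value.}
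The Shapley value $v_i$ is the expected marginal contribution of $i$ to the set of its predecessors in a uniformly random ordering of $\D$. It is linear in $U$. The predecessor set has a uniform size in $\{0,\dots,n-1\}$ and is uniform given its size, so this agrees with the formula used in \cite{source}:
\begin{equation}\label{eq:shapley}
v_i=\sum_{S\subseteq\D\setminus\{i\}}\frac{p_{|S|}}{\binom{n-1}{|S|}}\,\bigl[U(S\cup\{i\})-U(S)\bigr],
\qquad p_0=\dots=p_{n-1}=\frac1n .
\end{equation}
Allowing any probability vector $(p_0,\dots,p_{n-1})$ in \eqref{eq:shapley} gives the \emph{semivalues} \cite{dubey}.

\textbf{Coverage Functions.}
For nonempty $A\subseteq\D$, let $h_A(S)=1$ if $S$ meets $A$, and $h_A(S)=0$ otherwise. Thus $h_A$ represents an item that any member of $A$ can cover. A \emph{coverage function} is a nonnegative linear combination of the functions $h_A$.

\section{Worst-Case Analysis}\label{sec:theory}

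The \emph{Shapley heuristic} returns the $k$ points with the largest $v_i$, and each semivalue defines a heuristic in the same way. Our instances have no tied scores, so the tie-breaking rule is irrelevant. We use the worst-case measure of \cite{source}.

\begin{definition}[Domination number]
For a given heuristic and a utility $U$ on $n$ points, let $T$ be the set returned at budget $k$, and count the size-$k$ sets $S$ with $U(S)\le U(T)$. The domination number $d(n,k)$ is the minimum of this count over all $U$.
\end{definition}

The count includes $T$ itself. Hence $d(n,k)=1$ exactly when some utility makes the returned set the unique worst set of size $k$.

All our instances come from the following coverage function, with a parameter $\lambda>1$:
\begin{equation}\label{eq:U}
U=\sum_{j=1}^n j\,\bigl(h_{\{j\}}+\lambda\,h_{\D\setminus\{j\}}\bigr).
\end{equation}
Among singletons, a small index is better, because $\{i\}$ gains an item of weight $i$ and misses one of weight $\lambda i$. Among sets of any fixed size $k\ge2$, large indices are better, because only the terms $h_{\{j\}}$ vary. The Shapley value favors small indices when $\lambda>n-1$ and large indices when $\lambda<n-1$. Whatever the budget, we can choose $\lambda$ so that it favors the wrong ones. Proofs are given in the Appendix.

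\begin{theorem}\label{thm:main}
For all $n\ge3$ and $1\le k\le n$, the Shapley heuristic has $d(n,k)=1$. This remains true when utilities are restricted to coverage functions, which are monotone and submodular.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem 3]{source}. It does not extend to $n=2$: there $v_1-v_2=U(\{1\})-U(\{2\})$, so $d(2,1)=2$.

Reweighting the subset sizes in \eqref{eq:shapley} merely moves the threshold $n-1$. The next result applies in particular to the Banzhaf value \cite{banzhaf} and to Beta Shapley \cite{beta}, for which every $p_s$ is positive.

\begin{theorem}\label{thm:semi}
Theorem~\ref{thm:main} holds for every semivalue with $0<p_0<1$.
\end{theorem}

\section{Evaluation}\label{sec:eval}

\subsection{Baselines}

\textbf{The Original Proof.}
The proof in \cite{source} has three utility tables and evaluates six Shapley values from \eqref{eq:shapley}. It then compares expressions involving reciprocals of binomial coefficients, and it leaves the submodularity of the tables for the reader to verify. The proof here has one utility formula and one Shapley computation. Submodularity takes one sentence, and the ranking is read off from the slope of an affine function of $i$.

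\textbf{Disjoint Clusters.}
One might hope to use the familiar utilities $\sum_A w_Ah_A$ in which the clusters $A$ partition $\D$. These fail at $k=n/2$. If the selected set $T$ were the unique worst, it would be a union of clusters, since otherwise an exchange inside a cluster would give a tie. Equal division of the weights then gives
\[
U(T)=\sum_{i\in T}v_i\ \ge\ \sum_{i\notin T}v_i=U(\D\setminus T),
\]
a contradiction. Some overlap, such as that in \eqref{eq:U}, is therefore needed.

\subsection{Results on Four Points}

Table~\ref{tab:example} evaluates \eqref{eq:U} exactly for $n=4$. It is an illustration and is not used in the proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}cclcl@{}}
\toprule
$k$ & $\lambda$ & $(v_1,v_2,v_3,v_4)$ & \textbf{Selected} & \textbf{Utilities of all size-$k$ sets}\\
\midrule
1 & $3/2$ & $(11,12,13,14)/2$ & $\{4\}$ & $14.5,\ 14,\ 13.5,\ \mathbf{13}$\\
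2 & $4$ & $(39,38,37,36)/3$ & $\{1,2\}$ & $\mathbf{43},\ 44,\ 45,\ 45,\ 46,\ 47$\\
3 & $4$ & $(39,38,37,36)/3$ & $\{1,2,3\}$ & $\mathbf{46},\ 47,\ 48,\ 49$\\
\bottomrule
\end{tabular}
\caption{Sets are listed lexicographically, with the utility of the selected set in bold.}
\label{tab:example}
\end{table}

\section{Limitations of the Construction}

\paragraph{Size of the Loss.}
The domination number concerns only the rank of the selected set. In our instance for $k\ge2$, the worst set still has at least an $n/(n+1)$ fraction of the best utility. For bad approximation ratios, see \cite{patel}.

\paragraph{Dependence on the Budget.}
One instance serves all $k\ge2$, but $k=1$ needs a different value of $\lambda$. The theorem permits this, since $d(n,k)$ is defined separately for each $k$.

\section{Conclusion}

Two kinds of items, covered by one point and by all but one point, suffice to make the Shapley heuristic select the unique worst subset at any given budget. This gives a short proof of the theorem of \cite{source} and extends it to $n=3$, to coverage utilities, and to other common semivalues.

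\begin{thebibliography}{99}\small

\bibitem{bai} Y.~Bai and W.~Zhi. When does data value reduce to class balance? A coverage view of per-point data valuation. arXiv:2610.34801, 2026.

\bibitem{brajovic} D.~Brajovic, D.~A.~Kreplin and M.~F.~Huber. Constraint-Data-Value-Maximization: Utilizing data attribution for effective data pruning in low-data environments. arXiv:2605.11312, 2026.

\bibitem{chi} H.~Chi, Q.~Wu, Z.~Zhou, J.~Light, E.~Dodwell and Y.~Ma. Unifying and optimizing data values for selection via sequential decision-making. \emph{ICML}, 2026. arXiv:2502.04554.

\bibitem{dubey} P.~Dubey, A.~Neyman and R.~J.~Weber. Value theory without efficiency. \emph{Mathematics of Operations Research} 6, 1981.

\bibitem{ghorbani} A.~Ghorbani and J.~Zou. Data Shapley: Equitable valuation of data for machine learning. \emph{ICML}, 2019.

\bibitem{glover} F.~Glover and A.~P.~Punnen. The travelling salesman problem: New solvable cases and linkages with the development of approximation algorithms. \emph{Journal of the Operational Research Society} 48, 1997.

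\bibitem{jia} R.~Jia et al. Towards efficient data valuation based on the Shapley value. \emph{AISTATS}, 2019.

\bibitem{beta} Y.~Kwon and J.~Zou. Beta Shapley: A unified and noise-reduced data valuation framework for machine learning. \emph{AISTATS}, 2022.

\bibitem{littlechild} S.~C.~Littlechild and G.~Owen. A simple expression for the Shapley value in a special case. \emph{Management Science} 20, 1973.

\bibitem{patel} K.~K.~Patel, S.~Karimireddy, R.~Fernandez and M.~Zampetakis. When do score-based data valuation methods work, and why? \emph{DATA-FM Workshop at ICLR}, 2026.

\bibitem{shapley} L.~S.~Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 1953.

\bibitem{banzhaf} J.~T.~Wang and R.~Jia. Data Banzhaf: A robust data valuation framework for machine learning. \emph{AISTATS}, 2023.

\bibitem{rethinking} J.~T.~Wang, T.~Yang, J.~Zou, Y.~Kwon and R.~Jia. Rethinking Data Shapley for data selection tasks: Misleads and merits. \emph{ICML}, 2024. arXiv:2405.03875.

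\bibitem{source} T.~Wang, Y.~Zeng, M.~Jin and R.~Jia. A unified framework for task-driven data quality management. arXiv:2106.05484, 2021.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{restateone}
For all $n\ge3$ and $1\le k\le n$, there is a monotone submodular coverage function whose Shapley values are distinct and whose $k$ highest-valued points form the unique worst set of size $k$.
\end{restateone}

\begin{proof}
Adding $i$ to $S$ raises $h_A$ by $1$ if $i\in A$ and $S\cap A=\emptyset$, and by $0$ otherwise. This gain is nonnegative and never increases as $S$ grows, so every coverage function is monotone and submodular. In a random ordering the gain goes to the first member of $A$, so $h_A$ gives Shapley value $1/|A|$ to each member of $A$ and $0$ to all other points.

Let $W=1+\dots+n$. By linearity, the coverage function
\[
U=\sum_{j=1}^n j\,\bigl(h_{\{j\}}+\lambda\,h_{\D\setminus\{j\}}\bigr)
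\qquad\text{has Shapley values}\qquad
v_i=i+\lambda\,\frac{W-i}{n-1}.
\]

For $k\ge2$, take $\lambda=n$. Then $v_i$ is strictly decreasing in $i$, so $\{1,\dots,k\}$ is selected. A set $S$ of size $k$ meets every $\D\setminus\{j\}$, so $U(S)=nW+\sum_{i\in S}i$, which is uniquely minimized by $\{1,\dots,k\}$.

For $k=1$, take $\lambda=3/2<n-1$. Then $v_i$ is strictly increasing in $i$, so $\{n\}$ is selected. Here $U(\{i\})=i+\frac32(W-i)$, which is uniquely minimized by $i=n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:semi}}

\begin{restatetwo}
Let $n\ge3$ and $1\le k\le n$, and fix a semivalue with $0<p_0<1$. There is a coverage function whose scores are distinct and whose $k$ highest-scoring points form the unique worst set of size $k$.
\end{restatetwo}

\begin{proof}
Under $h_{\{j\}}$, point $j$ scores $1$ and all others score $0$. Under $h_{\D\setminus\{j\}}$, point $j$ scores $0$, while a point $i\ne j$ contributes only to $S=\emptyset$ and $S=\{j\}$, and so scores $q=p_0+p_1/(n-1)$. We have $0<q\le p_0+(1-p_0)/2<1$. The function \eqref{eq:U} therefore has scores
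\[
v_i=i+\lambda q\,(W-i).
\]
For $k\ge2$, take $\lambda>1/q$. The scores strictly decrease, so $\{1,\dots,k\}$ is selected, and it uniquely minimizes $U(S)=\lambda W+\sum_{i\in S}i$ among sets of size $k$. For $k=1$, take $1<\lambda<1/q$. The scores strictly increase, so $\{n\}$ is selected, and $i=n$ uniquely minimizes $U(\{i\})=i+\lambda(W-i)$.
\end{proof}

\end{document}
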